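# Prescribing second-order Hadamard derivatives and second-order tangent sets of derivable sets in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** Second-order conditions in nonsmooth multiobjective optimization use, for all directions $v$, the Hadamard derivatives $d^2f(\bar x;v,\cdot)$ and the second-order tangent sets with respect to $v$. We ask which families indexed by $v$ occur in this way at a single point. For mappings from a finite dimensional space into a Banach space we give a complete answer. Apart from elementary continuity and homogeneity rules there is exactly one restriction, called coherence. It is a point-of-continuity property which is uniform under unbounded translations by contingent vectors. Coherence is necessary on every separable Banach space, and it fails to be sufficient on every infinite dimensional one. In finite dimensions we also characterize the families of second-order tangent sets, and of Penot's projective tangent sets, of those sets for which the inner and outer versions agree in all directions. As an application, the second-order data of weakly efficient solutions are determined in the same setting.

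**Keywords** Second-order Hadamard directional derivative · Second-order tangent sets · Projective tangent sets · Baire category · Vector optimization

## 1 Introduction

Derivatives along parabolas have been a basic tool of optimization since the work of Ben-Tal and Zowe [1]. Their geometric counterparts are the second-order tangent sets [2,3], which Penot [15] completed by the asymptotic and projective tangent sets. Jiménez and Novo [8] applied these sets to twice differentiable vector problems. Taa [17] treated nonsmooth vector problems with inclusion constraints, assuming that the objective is second-order Hadamard directionally differentiable at the reference point only. For later developments we cite [6,13,14].

Two structural facts about such a mapping $h$ are proved in [17]. The derivative $d^2h(\bar x;v,w)$ is continuous in $w$ (Lemma 2.1 there). If $h$ is also Lipschitzian and regular at $\bar x$, then $d^2h(\bar x;v,w)=dh(\bar x;w)+d^2h(\bar x;v,0)$ (Proposition 2.1 there). Both facts concern one direction $v$ at a time. So do the translation rules for second-order tangent sets due to Cominetti [3] and to Gfrerer, Ye and Zhou [6, Proposition 1]. The realizability problem of Le [10] also has a fixed direction: it asks whether an algebraically admissible vector is attained by an arc in a given analytic set. Optimality conditions, however, involve all critical directions together. This leads to the following question, which we have not found in the literature.

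*Which mappings $(v,w)\mapsto\Phi(v,w)$ are second-order Hadamard derivatives at a point? Which families of sets indexed by $v$ are the second-order, or projective, tangent sets of one set at one point?*

The purpose of this paper is to answer it in finite dimensions, for mappings and for sets whose inner and outer tangent sets agree. For sets, the essential condition on the family $A(v)$ is the following. Every nonempty closed set $P$ of nonzero directions must contain a point $v$ such that
$$A(u_n)-e_n\to A(v)\quad\text{whenever } u_n\to v \text{ in } P \text{ and } e_n\in K(P,u_n),$$
where $K(P,u)$ is the contingent cone. With $e_n=0$ this is the condition in Baire's theorem on functions of the first class. The vectors $e_n$ are the new feature, and it is essential that they may be unbounded (Example 3.1).

The characterizations are Theorem 3.2 for mappings, Theorem 4.1 for second-order tangent sets and Theorem 4.2 for projective tangent sets. For mappings, necessity holds on separable Banach spaces. There it shows, with no regularity or Lipschitz assumption, that $dh(\bar x;\cdot)$ is itself directionally differentiable on a dense open set, and that a version of the splitting formula of [17] holds for most directions (Corollary 3.1). Sets whose inner and outer tangent sets differ are not treated.

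Several tools are borrowed. Lemmas 2.1 and 2.2 are the classical devices behind Baire's theorem [9, Theorem 24.15] and behind the gauge description of first class functions by Lee, Tang and Zhao [11]. The covering argument in Corollary 3.1 follows those used for first-order derivatives with a varying base point, as in Ioffe [7] and Zajíček [18]. We also use McShane's formula [12], Ekeland's perturbed minimizers [4] and the scalarization of Gerth and Weidner [5].

Section 2 fixes the definitions. Section 3 deals with mappings. Section 4 specializes to distance functions to obtain the results on sets, and ends with the application to weak efficiency.

## 2 Preliminary results

Let $X$ and $Y$ be nonzero real Banach spaces. When $X$ is finite dimensional it carries a Euclidean norm, and $\Sigma$ is its unit sphere. The reference point is $0$, and mappings $h:X\to Y$ satisfy $h(0)=0$. We put $d(x,\emptyset)=+\infty$. A *portion* of a set is a nonempty relatively open subset. The contingent cone $K(P,u)$ and the tangent cone $k(P,u)$ are the upper and lower Painlevé–Kuratowski limits of $t^{-1}(P-u)$ as $t\to0^+$.

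As in [17], $h$ is second-order Hadamard directionally differentiable at $0$ if the limits
$$p(v)=dh(0;v)=\lim_{(t,v')\to(0^+,v)}t^{-1}h(tv'),\qquad \Phi(v,w)=d^2h(0;v,w)=\lim_{(t,w')\to(0^+,w)}\Delta_t(v,w')$$
exist for all $v,w\in X$, where
$$\Delta_t(v,w)=t^{-2}\big[h(tv+t^2w)-tp(v)\big].$$
We then say that $h$ *realizes* $(p,\Phi)$. Different directions are related by the identity
$$\Delta_t(u',w)=\Delta_t\Big(u,w+\frac{u'-u}{t}\Big)-\frac{p(u')-p(u)}{t}.\tag{1}$$

**Definition 2.1** A pair $p:X\to Y$, $\Phi:X\times X\to Y$ is *admissible* if, for all $v,w\in X$, $\lambda>0$ and $s\in\mathbb R$,

- (H1) $p$ and $\Phi(v,\cdot)$ are continuous;
- (H2) $p(\lambda v)=\lambda p(v)$ and $\Phi(\lambda v,\lambda^2w)=\lambda^2\Phi(v,w)$;
- (H3) $\Phi(0,w)=p(w)$ and $\Phi(v,w+sv)=\Phi(v,w)+sp(v)$.

Every realized pair is admissible. Indeed, (H2) and (H3) follow by replacing $t$ with $\lambda t$, $t^2$ or $t+st^2$, and (H1) follows from [17, Lemma 2.1].

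Let $u\in P\subset X$. We say that $p$ is *differentiable along $P$ at $u$* if for every $e\in K(P,u)$ there is $d_Pp(u;e)\in Y$ such that
$$t_n^{-1}[p(u+t_ne_n)-p(u)]\to d_Pp(u;e)$$
whenever $t_n\to0^+$, $e_n\to e$ and $u+t_ne_n\in P$. No linearity is required. Note that $d_Pp(u;0)=0$.

**Definition 2.2** An admissible pair is *coherent* if every nonempty closed set $P\subset X$ with $0\notin P$ contains a point $v$ such that

- (C1) $p$ is differentiable along $P$ at all points of $P$ near $v$;
- (C2) $\Phi(u_n,w_n+e_n)-d_Pp(u_n;e_n)\to\Phi(v,w)$ whenever $u_n\to v$ in $P$, $w_n\to w$ in $X$ and $e_n\in K(P,u_n)$.

**Lemma 2.1** *Let $P\subset X$ be nonempty and closed, and let $\mathcal F$ be a countable family of closed sets. For all $v$ in a dense $G_\delta$ subset of $P$, every $F\in\mathcal F$ containing $v$ contains a neighborhood of $v$ in $P$.*

*Proof* Remove from $P$ the relative boundaries of the sets $F\cap P$. They are closed and nowhere dense in $P$. □

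**Lemma 2.2** *Let $P_0\subset X$ be closed and let $\mathcal Q$ be a family of sets. Suppose that every nonempty closed subset of $P_0$ has a portion in $\mathcal Q$. Then there are a partition of $P_0$ into members of $\mathcal Q$ and a function $\rho:P_0\to(0,1]$ such that $u$ and $v$ lie in the same member whenever $\|u-v\|<\min(\rho(u),\rho(v))$.*

*Proof* As long as $P_\alpha\ne\emptyset$, choose a portion $Q_\alpha\in\mathcal Q$ of $P_\alpha$ and put $P_{\alpha+1}=P_\alpha\setminus Q_\alpha$. Take intersections at limit ordinals. The closed sets $P_\alpha$ decrease strictly until they are empty, so the $Q_\alpha$ partition $P_0$. For $u\in Q_\alpha$ put $\rho(u)=\min(1,d(u,P_{\alpha+1}))$. If $v\in Q_\beta$ with $\beta>\alpha$, then $v\in P_{\alpha+1}$, and so $\|u-v\|\ge\rho(u)$. □

We now recall the tangent sets. Let $X$ be finite dimensional and $0\in S\subset X$.

**Definition 2.3** The sets $K^2(S,0,v)$ and $k^2(S,0,v)$ are the upper and lower limits of $t^{-2}(S-tv)$ as $t\to0^+$. The cones $K''(S,0,v)$ and $k''(S,0,v)$ are the upper and lower limits of $(tr)^{-1}(S-tv)$ as $r\to0^+$ and $t/r\to0^+$. The projective set is
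$$\hat K^2(S,0,v)=\{(\lambda w,\lambda):\lambda>0,\ w\in K^2(S,0,v)\}\cup\big(K''(S,0,v)\times\{0\}\big),$$
and $\hat k^2$ is formed in the same way from $k^2$ and $k''$ (see [15] and [17, Remark 2.2]).

We call $S$ *second-order derivable* if $k^2(S,0,v)=K^2(S,0,v)$ for all $v\in X$, empty values being allowed. We call it *projectively derivable* if $\hat k^2(S,0,v)=\hat K^2(S,0,v)$ for all $v\in X$.

Taking $v=0$ shows that both properties imply $k(S,0)=K(S,0)$. The parabolic derivability of [13] requires in addition that the second-order tangent set be nonempty.

For a closed set $A$, one has $A_n\to A$ if and only if $d(w,A_n)\to d(w,A)$ for all $w$ [16, Corollary 4.7]. It follows from the definition of set limits that the distances may be truncated at any positive level.

We shall also use an elementary computation. If $u\in\Sigma$, $x=su+s^2w'$, $(s,w')\to(0^+,w)$ and $t=\|x\|$, then
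$$t=s+s^2\langle u,w\rangle+o(s^2),\qquad t^{-2}(x-tu)\to w-\langle u,w\rangle u.\tag{2}$$

## 3 Prescribed second-order derivatives in the general case

We begin with necessity.

**Theorem 3.1** *Let $X$ be separable and let $h:X\to Y$ realize $(p,\Phi)$. For every nonempty closed set $P\subset X$, conditions (C1) and (C2) hold at all points $v$ of a dense $G_\delta$ subset of $P$. In particular $(p,\Phi)$ is coherent.*

*Proof* For $U$ in a countable base of open sets of $X$ and rational $\varepsilon,\delta>0$, put
$$F(U,\varepsilon,\delta)=\{u:\ \|\Delta_t(u,a)-\Delta_s(u,b)\|\le\varepsilon\ \text{ for all } a,b\in U,\ s,t\in(0,\delta)\}.$$
This set is closed. Indeed, if $u_n\to u$ and $t,a$ are fixed, then (1) and the continuity of $p$ give $\Delta_t(u,a)=\Delta_t(u_n,a_n)+o(1)$ with $a_n\to a$, and $a_n\in U$ for large $n$.

Let $v$ be a point given by Lemma 2.1 for this family. Fix $w\in X$ and a rational $\varepsilon>0$. There are $U\ni w$ and $\delta$ with $v\in F(U,\varepsilon,\delta)$, so this set contains a portion $Q\ni v$ of $P$.

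Put $s=\delta/2$. We have $\|\Delta_s(v,a)-\Phi(v,w)\|\le\varepsilon$ for $a\in U$. By (1), after shrinking $Q$, we get $\|\Delta_s(u,w)-\Phi(v,w)\|\le2\varepsilon$ for $u\in Q$. Hence
$$\|\Delta_t(u,a)-\Phi(v,w)\|\le3\varepsilon\qquad(u\in Q,\ a\in U,\ 0<t<\delta).\tag{3}$$

Let $u\in Q$, $t_n\to0^+$, $e_n\to e$ and $u+t_ne_n\in P$. Put $y_n=t_n^{-1}[p(u+t_ne_n)-p(u)]$. Given $\lambda>0$, apply (3) at $u+t_ne_n$ with $t=t_n/\lambda$. By (1),
$$\limsup_n\|\Phi(u,a+\lambda e)-\lambda y_n-\Phi(v,w)\|\le3\varepsilon\qquad(a\in U).$$
Therefore $\limsup_{n,m}\|y_n-y_m\|\le6\varepsilon/\lambda$ for every $\lambda$, and $(y_n)$ converges. Interlacing two such sequences shows that the limit depends only on $u$ and $e$. This proves (C1). Taking $\lambda=1$ gives
$$\|\Phi(u,a+e)-d_Pp(u;e)-\Phi(v,w)\|\le3\varepsilon\qquad(u\in Q,\ a\in U,\ e\in K(P,u)),\tag{4}$$
which proves (C2). □

The next result shows what remains of [17, Proposition 2.1] without its Lipschitz and regularity assumptions. A Lipschitz hypersurface is the graph of a real Lipschitz function over a closed hyperplane.

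**Corollary 3.1** *Let $X$ be separable and let $h$ realize $(p,\Phi)$.*

(a) *The mapping $p$ is Hadamard directionally differentiable at each point of a dense open set $\Omega$.*

(b) *The set $N$ of all $v$ for which $\Phi(v,\cdot)$ is not affine is covered by countably many Lipschitz hypersurfaces.*

(c) *The set $\Omega$ can be chosen so that $\Phi(v,w)=dp(v;w)+\Phi(v,0)$ for all $v\in\Omega\setminus N$ and $w\in X$.*

*Proof* Let $\Omega$ be the union of the sets $Q$ obtained above for $P=X$, $w=0$ and $\varepsilon=1$. Then (a) holds, and by (4) the difference $\Phi(v,\cdot)-dp(v;\cdot)$ is bounded for each $v\in\Omega$. If $\Phi(v,\cdot)$ is affine, then $\Phi(v,\cdot)-\Phi(v,0)-dp(v;\cdot)$ is bounded and positively homogeneous, hence zero. This proves (c).

Let $D$ be a countable dense subset of $X$. The values of $p$ and $\Phi$ lie in the closed span of $h(D)$. Let $D'$ be a countable dense subset of this span. If $v\in N$, continuity gives $w,e\in D$ with
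$$\Phi(v,w+e)-\Phi(v,e)\ne\Phi(v,w)-\Phi(v,0),$$
and necessarily $e\neq0$. Thus there are $y\in D'$ and rational $\varepsilon,\delta>0$ such that
$$\|\Delta_t(v,w)-\Delta_t(v,0)-y\|<\varepsilon<\|\Delta_t(v,w+e')-\Delta_t(v,e')-y\|$$
for $0<t<\delta$ and $\|e'-e\|<\delta$.

Fix $(w,e,y,\varepsilon,\delta)$ and let $M$ be the set of all $v$ with this property. By (1), the points $v$ and $v+te'$ cannot both belong to $M$. So all sufficiently short chords of $M$ avoid a fixed open cone around $\pm e$. Every subset of $M$ of small diameter is therefore a Lipschitz graph over part of a hyperplane complementary to $e$. Extending these Lipschitz functions and using separability, we obtain (b). □

We now come to the main result.

**Theorem 3.2** *Let $X$ be finite dimensional and $Y$ a Banach space. For $p:X\to Y$ and $\Phi:X\times X\to Y$, the following are equivalent.*

(a) *Some mapping realizes $(p,\Phi)$.*

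(b) *Some continuous mapping, of class $C^\infty$ on $X\setminus\{0\}$, realizes $(p,\Phi)$.*

(c) *The pair $(p,\Phi)$ is admissible and coherent.*

*Proof* In view of Theorem 3.1, it remains to prove that (c) implies (b). For $v\in\Sigma$ and $x=t\xi$, with $t>0$ and $\xi\in\Sigma$, define the local model
$$h_v(x)=tp(v)+t^2\Phi\big(v,t^{-1}(\xi-v)\big).$$
We shall glue these models together.

*Step 1: partitions.* Fix an integer $k\ge1$. Let $P\subset\Sigma$ be nonempty and closed, and let $v_0\in P$ satisfy (C1) and (C2). Since closed balls are compact, there is a portion $Q\ni v_0$ of $P$ on which $p$ is differentiable along $P$ and
$$\|\Phi(u,w+e)-d_Pp(u;e)-\Phi(v_0,w)\|\le\frac1{2k}\qquad(u\in Q,\ e\in K(P,u),\ \|w\|\le k).$$
As $Q$ is open in $P$, we may replace $P$ by $Q$ here. Using the estimate twice, once with $e=0$, we get
$$\|\Phi(v,w+e)-d_Qp(v;e)-\Phi(u,w)\|\le\frac1k\qquad(u,v\in Q,\ e\in K(Q,v),\ \|w\|\le k).\tag{5}$$
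Lemma 2.2 gives a partition of $\Sigma$ into sets satisfying (5), together with a function $\rho_k$. Let $Q_k(v)$ be the member containing $v$.

*Step 2: thresholds.* For $v\in\Sigma$ and each integer $m\ge1$, choose $\delta_m(v)>0$ so that the following hold for $0<t<\delta_m(v)$ and $1\le k\le m$:
$$2mt\le\sqrt t<\rho_k(v),\qquad t\sup_{\|w\|\le m}\|\Phi(v,w)\|\le\sqrt t,\tag{6}$$
and
$$\Big\|\Phi\Big(v,w+\frac{u-v}t\Big)-\frac{p(u)-p(v)}t-\Phi(u,w)\Big\|\le\frac2k\tag{7}$$
whenever $u\in Q_k(v)$, $\|u-v\|\le2mt$ and $\|w\|\le k$.

Only (7) needs justification. Suppose that, for some $k$, it fails at $(t_n,u_n,w_n)$ with $t_n\to0^+$. We may assume that $(w_n)$ converges and that $t_n^{-1}(u_n-v)\to e$. Then $e\in K(Q_k(v),v)$, and the left side of (7) differs by $o(1)$ from
$$\|\Phi(v,w_n+e)-d_{Q_k(v)}p(v;e)-\Phi(u_n,w_n)\|.$$
This is at most $1/k$ by (5), a contradiction.

*Step 3: gluing.* Call $(v,m)$ *active* at $x=t\xi$ if $t<\delta_m(v)$ and $\|\xi-v\|\le mt$. By (6), an active pair has $m\le1/(2\sqrt t)$. If there are active pairs at $x$, select one with the largest $m$ and put $h(x)=h_v(x)$. At all other points put $h(x)=p(x)$.

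By (6) and the uniform continuity of $p$ on $\Sigma$, we have $h(x)=p(x)+o(\|x\|)$. Thus $dh(0;\cdot)=p$ and $d^2h(0;0,\cdot)=p=\Phi(0,\cdot)$.

Let $(u,k)$ be any active pair at $x$, and let $(v,m)$ be the selected one. Then $k\le m$, and
$$\|u-v\|\le2mt\le\sqrt t<\min(\rho_k(u),\rho_k(v)).$$
Hence $u\in Q_k(v)$. Applying (7) with $w=t^{-1}(\xi-u)$, we obtain
$$\|h(x)-h_u(x)\|\le2t^2/k.\tag{8}$$

Now fix $u\in\Sigma$ and let $x=su+s^2w'$, where $(s,w')\to(0^+,w)$. By (2), for every $k>\|w\|$ the pair $(u,k)$ is eventually active at $x$. From (8), (2) and (H3) we get
$$h(x)=h_u(x)+o(s^2)=sp(u)+s^2\Phi(u,w)+o(s^2).$$
By (H2), $h$ realizes $(p,\Phi)$.

*Step 4: smoothing.* Take a locally finite $C^\infty$ partition of unity $(\psi_i)$ on $X\setminus\{0\}$, and points $x_i$ such that $\|x-x_i\|\le\|x\|^3$ on the support of $\psi_i$. Put $\tilde h=\sum_i\psi_i\,h(x_i)$ and $\tilde h(0)=0$. Perturbations of the argument of order $\|x\|^3$ do not affect the limits defining $p$ and $\Phi$, and neither do convex combinations. So $\tilde h$ satisfies (b). □

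**Proposition 3.1** *Let $X$ and $Y$ be finite dimensional. An admissible coherent pair is realized by a Lipschitz mapping if and only if the mappings $\Phi(v,\cdot)$, $v\in X$, have a common Lipschitz constant.*

*Proof* Necessity is clear. For the converse we work coordinatewise, so let $Y=\mathbb R$. Let $L$ be the common constant, which also serves for $p=\Phi(0,\cdot)$. Take a continuous realization $h$, put $r=h-p$, and define
$$\eta(x)=\sup\{|h(x)-h(x')|-L\|x-x'\|:\ \|x-x'\|\le|r(x)|\}\ \ge0.$$
For all $x$ and $x'$,
$$|h(x)-h(x')|\le(L+2)\|x-x'\|+\eta(x)+\eta(x').$$
This follows from the definition of $\eta$ if $\|x-x'\|\le\max(|r(x)|,|r(x')|)$, and from $h=p+r$ otherwise. Consequently
$$\tilde h(x)=\inf_{x'}\big[h(x')+\eta(x')+(L+2)\|x-x'\|\big]$$
is Lipschitz and satisfies $|\tilde h-h|\le\eta$.

Since $r(x)=o(\|x\|)$, we have $\eta(x)=o(\|x\|)$ and $\eta(0)=0$. If $x=tv+t^2w'$ with $v$ fixed and $w'$ bounded, then $r(x)=O(t^2)$. Moreover, $\Delta_t(v,\cdot)$ converges uniformly on bounded sets to the $L$-Lipschitz function $\Phi(v,\cdot)$. Hence $\eta(x)=o(t^2)$, and $\tilde h$ realizes $(p,\Phi)$. □

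*Remark 3.1* Suppose that $p$ is linear and $\Phi(v,w)=p(w)+q(v)$, as in [17, Corollary 2.1]. Then the vectors $e_n$ cancel, and (C2) says that $q|_P$ is continuous at $v$. In this case coherence is Baire's condition on $q$. The first example below shows that in general it is stronger than Baire's condition on $v\mapsto\Phi(v,\cdot)$.

The next two examples use the same construction. Let $\ell\in X^*$, let $P_0\subset\{\ell=1\}$ be compact, and let $(q_n)$ be a dense sequence of distinct points of $P_0$. Given $1$-Lipschitz functions $\varphi_n:[0,\infty)\to[0,1]$, put $p=0$ and
$$\Phi(\lambda q_n,w)=\lambda^2\varphi_n\big(\lambda^{-2}\|w-\ell(w)q_n\|\big)\quad(\lambda>0),\qquad \Phi(v,\cdot)=0\ \text{ for all other } v.$$
This pair is admissible, and the functions $\Phi(v,\cdot)$ have a common Lipschitz constant.

Let $P$ be nonempty and closed with $0\notin P$. By Baire's category theorem, either $P$ contains a point outside all the rays $\mathbb R^+q_n$, or some portion of $P$ lies in one ray. In the second case (C2) holds on that portion.

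*Example 3.1* Let $X=\mathbb R^2$ and let $P_0$ be a nondegenerate segment.

(a) Take $\varphi_n(s)=\min(s,1/n)$. Then (C2) holds at every point outside the rays, so the pair is realized by a Lipschitz function. Thus the set $N$ of Corollary 3.1 can be dense in a sector.

(b) Take $\varphi_n(s)=\min(1,\max(0,s-n))$. At every point outside the rays, (C2) holds for bounded sequences $(e_n)$. So the pair would be coherent if only such sequences were allowed. It also satisfies all the conclusions of Corollary 3.1. However, $\Phi(q_n,0)=0$, while $\Phi(q_n,e)=1$ for long vectors $e\in K(P_0,q_n)$. Hence (C2) fails at every point of $P=P_0$, and no function realizes the pair.

*Example 3.2* On every infinite dimensional Banach space there is a real valued admissible coherent pair which is not realized.

Choose unit vectors $a_i\in\ker\ell$ with mutual distances at least $1/2$. Enumerate the vectors $a_i+a_l/(8i)$, $i,l\ge1$, as $(b_j)$. Their norms lie in $[7/8,9/8]$, and $(b_j)$ has no convergent subsequence. Let $\ell(v_0)=1$ and $\tau_j=10^{-j^2}$, and put
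$$P_0=\Big\{v_0+\sum_j\epsilon_j\tau_jb_j:\ \epsilon_j\in\{0,1\}\Big\}.$$
Let the $q_n$ be the points given by finite sums, and take $\varphi_n$ as in Example 3.1(b).

A chord of $P_0$ has the form $\pm\tau_j(b_j+o(1))$, where $j$ is the first index at which its ends differ. Hence $K(P_0,u)=\{0\}$ for all $u\in P_0$. The closed cone $Z$ generated by $P_0$ therefore satisfies $K(Z,u)=\mathbb Ru$ for $u\in Z\setminus\{0\}$. If $P\subset Z$, the vectors $e_n$ in (C2) have no effect, and the alternative above gives a suitable point $v$. If $P\not\subset Z$, any $v\in P\setminus Z$ is suitable. So the pair is coherent.

Suppose that $h$ realizes it. The sets
$$F_m=\{u:\ |\Delta_t(u,a)|\le1/2\ \text{ for } 0<t<1/m,\ \|a\|<1/m\}$$
are closed by (1), and they cover $P_0$. So some $F_m$ contains a neighborhood in $P_0$ of some $q_n$. Choose $i$ with $(n+1)/(8i)<1/m$. For infinitely many $j$ we have both $\|b_j-a_i\|=1/(8i)$ and $q_n+\tau_jb_j\in F_m$. With $t_j=\tau_j/(n+1)$, identity (1) gives, for large such $j$,
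$$\Delta_{t_j}\big(q_n,(n+1)a_i\big)=\Delta_{t_j}\big(q_n+\tau_jb_j,(n+1)(a_i-b_j)\big)\le1/2.$$
The left side tends to $\varphi_n(n+1)=1$, a contradiction.

## 4 Prescribed second-order derivatives in the special case of sets

Throughout this section $X$ is finite dimensional. A *field* $A$ assigns a closed, possibly empty, set $A(v)\subset X$ to each $v\ne0$, and $\operatorname{dom}A=\{v\neq 0:A(v)\ne\emptyset\}$. The field is *admissible* if
$$A(\lambda v)=\lambda^2A(v)\quad(\lambda>0),\qquad A(v)+\mathbb Rv=A(v).$$
It is *coherent* if every nonempty closed set $P$ with $0\notin P$ contains a point $v$ such that
$$A(u_n)-e_n\to A(v)\quad\text{whenever } u_n\to v\text{ in }P\text{ and } e_n\in K(P,u_n).\tag{9}$$
A set $S\ni0$ *realizes* $(T,A)$ if $K(S,0)=T$ and $K^2(S,0,v)=A(v)$ for all $v\ne0$.

**Theorem 4.1** *Let $T\subset X$ be a closed cone and let $A$ be a field. Some closed second-order derivable set realizes $(T,A)$ if and only if $A$ is admissible and coherent and*
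$$\operatorname{Int}T\subset\operatorname{cl}(\operatorname{dom}A)\subset T.$$

*Proof* Put $\Phi_A(v,w)=\min(\|v\|^2,d(w,A(v)))$ for $v\neq0$, and $\Phi_A(0,\cdot)=0$. By the description of set convergence in Sect. 2, the field $A$ is admissible and coherent exactly when the pair $(0,\Phi_A)$ is.

*Necessity.* Let $S$ be second-order derivable and realize $(T,A)$. The function $\min(\|x\|^2,d(x,S))$ realizes $(0,\Phi_A)$, so Theorem 3.2 applies. Clearly $\operatorname{dom}A\subset T$.

Suppose that an open ball $U\subset T\setminus\{0\}$ misses $\operatorname{dom}A$. It is covered by the closed sets
$$\{v:\ d(v,t^{-1}S)\ge t\ \text{ for } 0<t<1/m\},\qquad m\geq1.$$
One of them contains an open ball $U'\subset U$. Then $U'$ misses $t^{-1}S$ for all small $t$, contrary to $U'\subset T$.

*Sufficiency.* By Theorem 3.2, a continuous function $h$ realizes $(0,\Phi_A)$. Replacing it by its positive part, we may assume $h\ge0$. The set
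$$S_1=\{x:\ h(x)\le\tfrac12\|x\|^2\ \text{ and }\ h(x)\le h(x')+\tfrac12\|x-x'\|\ \text{ for all }x'\}$$
is closed and contains $0$.

Let $v\ne0$ and $w\in K^2(S_1,0,v)$. Passing to the limit in the two inequalities gives
$$\Phi_A(v,w)\le\tfrac12\|v\|^2,\qquad \Phi_A(v,w)\le\Phi_A(v,w')+\tfrac12\|w-w'\|\quad\text{for all } w'.$$
The first shows that $\Phi_A(v,w)=d(w,A(v))$. The second, with $w'$ a nearest point of $A(v)$, shows that this distance is zero.

Conversely, let $w\in A(v)$ and $x=tv+t^2w$. Let $x^*$ minimize $h+\frac12\|\cdot-x\|$. Then
$$h(x^*)+\tfrac12\|x^*-x\|\le h(x)=o(t^2).$$
Together with the triangle inequality, this shows that $x^*\in S_1$ for small $t$ and that $w\in k^2(S_1,0,v)$. Hence $k^2(S_1,0,v)=K^2(S_1,0,v)=A(v)$.

It remains to adjust the first-order cone. Put
$$S=\{x\in S_1:\ d(x,T)\le\|x\|^{3/2}\}\cup\{x:\ d(x,T)=\|x\|^{3/2}\}.$$
Then $K(S,0)\subset T$. For $v\in T\setminus\{0\}$ and bounded $w'$ we have $d(tv+t^2w',T)=O(t^2)$, so $S$ and $S_1$ have the same second-order sets with respect to $v$. For $v\notin T$ these sets are empty.

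In particular $k(S,0)$ contains $\operatorname{cl}(\operatorname{dom}A)$, and hence $\operatorname{Int}T$. Finally, let $0\ne v\in\operatorname{bd}T$, and take $v'\notin T$ arbitrarily close to $v$. For small $t$, the function $d(x,T)-\|x\|^{3/2}$ is negative at $tv$ and positive at $tv'$. So $S$ meets the segment $[tv,tv']$, and $v\in k(S,0)$. Thus $k(S,0)=K(S,0)=T$. □

For projective tangent sets, the convergence in (9) must persist when the sets are scaled down.

**Theorem 4.2** *Let $T\subset X$ be a closed cone and let $A$ be a field. Some closed projectively derivable set $S$ realizes $(T,A)$ if and only if the following hold.*

(a) *$A$ is admissible and $\operatorname{dom}A=T\setminus\{0\}$.*

(b) *$k(T,v)=K(T,v)$ for all $v\in T$.*

(c) *Every nonempty closed subset $P$ of $X$ contained in $T\setminus\{0\}$ has a point $v$ such that*
$$A(u_n)-e_n\to A(v)\quad\text{and}\quad\lambda_n\big(A(u_n)-e_n\big)\to K(T,v)$$
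*whenever $u_n\to v$ in $P$, $e_n\in K(P,u_n)$ and $\lambda_n\to0^+$.*

*For every such $S$ one has $K''(S,0,v)=K(T,v)$ for all $v\in T$. Thus $(T,A)$ determines all the sets $\hat K^2(S,0,v)$.*

*Proof of necessity.* Put
$$D_{t,r}(u,w)=d\big(w,(tr)^{-1}(S-tu)\big),\qquad\Gamma_\delta=\{(t,r):\ 0<r<\delta,\ 0<t<\delta r\}.$$
Let $u\in T$. By projective derivability, $D_{t,r}(u,w)\to d(w,K''(S,0,u))$ for $(t,r)\in\Gamma_\delta$ as $\delta\to0$. For fixed $r$ and $t\to0^+$, the limit is instead $d(w,r^{-1}(T-u))\le\|w\|$. Hence $r^{-1}(T-u)\to K''(S,0,u)$ as $r\to0^+$. This proves (b) and the last assertion.

Let $P$ be as in (c). For $w$ in a countable dense set and rational $\varepsilon,\delta>0$, consider the closed set of all $u$ for which $(t,r)\mapsto D_{t,r}(u,w)$ has oscillation at most $\varepsilon$ on $\Gamma_\delta$. Lemma 2.1, applied to this family, gives a dense $G_\delta$ subset of $P$. Theorem 3.1, applied to $\min(\|x\|^2,d(x,S))$, gives another. Choose $v$ in both. Then (9) holds.

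Each $D_{t,r}(\cdot,w)$ is continuous. So, as in the proof of (3), for given $w$ and $\varepsilon$ there are $\delta$ and a portion $Q\ni v$ of $P$ with
$$|D_{t,r}(u,w)-d(w,K(T,v))|\le3\varepsilon\qquad(u\in Q,\ (t,r)\in\Gamma_\delta).$$
Let $u\in Q$, $e\in K(P,u)$ and $0<\lambda<\delta$. Choose $t_j\to0^+$ and $e_j\to e$ with $u+t_je_j\in P$. Apply the last estimate at $u+t_je_j$ with $(t,r)=(t_j,t_j/\lambda)$. The set involved is $\lambda(t_j^{-2}(S-t_ju)-e_j)$, so in the limit
$$|d(w,\lambda(A(u)-e))-d(w,K(T,v))|\le3\varepsilon.$$
This proves (c). Taking $P=\{v\}$ shows that $A(v)\ne\emptyset$, and the rest of (a) follows from Theorem 4.1.

*Proof of sufficiency.* The field $A$ is coherent: use (c) if $P\subset T$, and any $v\in P\setminus T$ otherwise. Let $S_0$ be a set given by Theorem 4.1. We shall keep $S_0$ near each parabola and replace it by $T$ elsewhere. For $u\in T\setminus\{0\}$ put
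$$\gamma(u,w)=|d(w,A(u))-d(w,K(T,u))|.$$

*Step 1: partitions.* Fix an integer $j\ge1$. We claim that every nonempty closed set $P\subset\Sigma\cap T$ has a portion $Q$ for which, with some constant $C\ge j$,
$$\gamma(u,w)\le\|w-e\|/j+C\qquad(u\in Q,\ e\in K(Q,u),\ w\in X).\tag{10}$$
Suppose not, and take $v$ as in (c). There are $u_n\to v$ in $P$, $e_n\in K(P,u_n)$ and $z_n\in X$ with $\gamma(u_n,e_n+z_n)>\|z_n\|/j+n$. Put $\lambda_n=(\|z_n\|+n)^{-1}$. We may assume that $\lambda_nz_n\to z$. Then
$$\big|d\big(\lambda_nz_n,\lambda_n(A(u_n)-e_n)\big)-d\big(\lambda_nz_n,K(T,u_n)-\lambda_ne_n\big)\big|>1/j.$$
Condition (c) for the singleton $\{u_n\}$ gives $\mu A(u_n)\to K(T,u_n)$ as $\mu\to0^+$. So for some $\mu_n\in(0,1/n)$, the second distance is within $1/n$ of
$$d\big(\lambda_nz_n,\mu_n(A(u_n)-\lambda_n\mu_n^{-1}e_n)\big).$$
By (c), both distances therefore tend to $d(z,K(T,v))$. This contradiction proves the claim.

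Lemma 2.2 now gives a partition of $\Sigma\cap T$ into sets satisfying (10), together with a function $\rho_j$. Let $Q_j(v)$ be the member containing $v$, and let $C_j(v)\ge j$ be the constant attached to that member.

*Step 2: a region containing all parabolas with direction in $T\setminus\{0\}$.* Put $g(x)=|d(x,S_0)-d(x,T)|$. Since $t^{-1}S_0\to T$, we have $g(x)=o(\|x\|)$. For $x\ne0$ and $t=\|x\|$, let $\theta(x)$ be the infimum of $t/2$ and of all the numbers
$$\|x-tv\|/j+(C_j(v)+1)t^2\qquad(j\ge1,\ v\in\Sigma\cap T,\ \sqrt t<\rho_j(v)).$$
Put $W=\{x\ne0:\ g(x)<\theta(x)\}$.

Let $u\in\Sigma\cap T$, $t_n=\|x_n\|\to0^+$ and $t_n^{-2}(x_n-t_nu)\to w$. We claim that $x_n\in W$ for large $n$. By (b), $t_n^{-2}g(x_n)\to\gamma(u,w)<\infty$. If the claim fails, then along a subsequence there are $j_n$ and $v_n$ with $\sqrt{t_n}<\rho_{j_n}(v_n)$ and
$$\frac{\|x_n-t_nv_n\|}{j_nt_n^2}+C_{j_n}(v_n)+\frac12\le\frac{g(x_n)}{t_n^2}.$$
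Since $C_j\ge j$, we may assume that $j_n=j$ is constant. Then $t_n^{-1}(v_n-u)$ is bounded, and we may assume that it converges to some $e$. For large $n$,
$$\|v_n-u\|<\min(\sqrt{t_n},\rho_j(u)),$$
so $v_n\in Q_j(u)$. Hence $C_j(v_n)=C_j(u)$ and $e\in K(Q_j(u),u)$. In the limit,
$$\|w-e\|/j+C_j(u)+\tfrac12\le\gamma(u,w),$$
contrary to (10).

*Step 3: the set.* For each $x$ choose a nearest point $\pi(x)$ of $S_0$. Put
$$S'=(S_0\cap W)\cup(T\setminus W)\cup\pi(T\cap W),\qquad S=\operatorname{cl}S'.$$
Closure does not affect tangent sets, and $S'\cap W=S_0\cap W$. By Step 2, (2) and homogeneity,
$$k^2(S,0,v)=K^2(S,0,v)=A(v)\qquad(v\in T\setminus\{0\}).$$

Call $(x,y)\in T\times S'$ *linked* if $x=y$, or if $\|x-y\|=g(z)$ for some $z\in\{x,y\}\cap W$. By construction, every point of $T$ is the first member of a linked pair, and every point of $S'$ is the second member of one. For a linked pair with $x\ne y$,
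$$\|x-y\|=g(z)<\theta(z)\le\|z\|/2,\qquad\text{so}\qquad\|z\|\le2\min(\|x\|,\|y\|).$$
Since $g(z)=o(\|z\|)$, it follows that $k(S,0)=K(S,0)=T$. In particular all second-order sets of $S$ are empty for $v\notin T$.

Finally, let $v\in\Sigma\cap T$. Suppose that one member of a linked pair with $x\ne y$ is $tv+trw'$, where $w'$ is bounded, $r\to0^+$ and $t/r\to0^+$. Fix $j>2$. Eventually $\|z\|\le3t$ and $\sqrt{\|z\|}<\rho_j(v)$. Also $\big\|z-\|z\|v\big\|\le2\|z-tv\|$. The definition of $\theta$ then gives
$$\|x-y\|\le\frac2j\big(tr\|w'\|+\|x-y\|\big)+9(C_j(v)+1)t^2.$$
As $j$ is arbitrary, $\|x-y\|=o(tr)$. Hence $S$ and $T$ have the same cones $k''$ and $K''$ at $0$ with respect to $v$. For the cone $T$ these are $k(T,v)$ and $K(T,v)$, which coincide by (b). So $S$ is projectively derivable. □

*Example 4.1* The second limit in (c) cannot be checked one direction at a time. Let $X=\mathbb R^3$, $T=\mathbb R^2\times\{0\}$ and $b=(0,0,1)$. Let $(q_n)$ be a dense sequence of distinct points of $\Sigma\cap T$. Put
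$$A(\lambda q_n)=T\cup(T+\lambda^2nb)\qquad(\lambda>0).$$
Put $A(v)=T$ for all other $v\in T\setminus\{0\}$, and $A(v)=\emptyset$ for $v\notin T$.

Translations by vectors of $T$ do not change these sets. So $A$ is coherent by the alternative stated before Example 3.1, and Theorem 4.1 applies. Moreover, $\lambda A(v)\to T=K(T,v)$ as $\lambda\to0^+$, for each $v\in T\setminus\{0\}$. But $n^{-1}A(q_n)=T\cup(T+b)$, so (c) fails for $P=\Sigma\cap T$. Thus $(T,A)$ is realized by a second-order derivable set and by no projectively derivable set.

*Remark 4.1* Every subset of a product is the graph of a multifunction. Theorems 4.1 and 4.2 therefore also characterize the derivatives $D_K^2G$ and $\hat D_K^2G$ of [17, Definition 2.3], for multifunctions $G$ between finite dimensional spaces whose graphs are second-order derivable or projectively derivable, respectively.

We return to vector optimization. Let $Y^+\subset Y$ be a pointed closed convex cone with nonempty interior. The last result shows that, in our setting, the primal conditions of [17, Lemma 3.1(a),(b)] are the only further restrictions that weak efficiency places on the data $(p,\Phi,T,A)$.

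**Corollary 4.1** *Let $X$ be finite dimensional. The following are equivalent.*

(a) *There are a continuous mapping $f$ realizing $(p,\Phi)$ and a closed second-order derivable set $E$ realizing $(T,A)$ such that $0$ is a local weak efficient solution of $f$ on $E$.*

(b) *The pairs $(p,\Phi)$ and $(T,A)$ satisfy the conditions of Theorems 3.2 and 4.1, one has $p(T)\cap(-\operatorname{Int}Y^+)=\emptyset$, and*
$$\Phi(v,w)\notin\operatorname{Int}K(-Y^+,p(v))$$
*whenever $v\in T\setminus\{0\}$, $p(v)\in\operatorname{bd}(-Y^+)$ and $w\in A(v)$.*

*Proof* Assume (a). The first assertion of (b) follows from Theorems 3.2 and 4.1. The other two are the necessary conditions for local weak efficiency given in [17, Lemma 3.1(a),(b)].

Assume (b). Take a continuous $h$ and a set $E$ given by the two theorems. Fix $b\in\operatorname{Int}Y^+$ and put
$$\chi(y)=\min\{s:\ y\in sb-Y^+\}.$$
This function is continuous and sublinear, and $\chi(y+sb)=\chi(y)+s$. Moreover, $\{\chi\le0\}=-Y^+$ and $\{\chi<0\}=-\operatorname{Int}Y^+$ [5]. Put $\eta(0)=0$ and
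$$\eta(x)=\max\big(0,-\chi(h(x))\big)\,\max\big(0,1-\|x\|^{-3}d(x,E)\big),\qquad f=h+\eta b.$$
Then $f$ is continuous and $\chi\circ f\ge0$ on $E$, so $0$ is weakly efficient. It remains to show that $\eta$ does not change the derivatives.

Let $x_n=t_nv_n$, where $t_n\to0^+$, $v_n\to v$ and $\eta(x_n)>0$. Then $d(x_n,E)=O(t_n^3)$, so $v\in T$ and $\chi(p(v))\ge0$. Since $\chi(h(x_n))<0$, we get $\chi(p(v))=0$ and $\eta(x_n)=o(t_n)$.

Suppose in addition that $v\ne0$ and $v_n=v+t_nw_n$ with $w_n\to w$. Then $w\in A(v)$ and
$$\chi(h(x_n))=t_n^2\,d\chi(p(v);\Phi(v,w))+o(t_n^2).$$
The open set $\{y:d\chi(p(v);y)<0\}$ is contained in $K(-Y^+,p(v))$. By (b), the coefficient of $t_n^2$ is therefore nonnegative. Hence $\eta(x_n)=o(t_n^2)$, and $f$ realizes $(p,\Phi)$. □
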